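\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cnt}{\mathfrak n}
\newcommand{\iter}{\operatorname{it}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tt}{\widetilde T}

\begin{document}

\title{Lower Bounds on GMRES Iteration Counts for Interface Approximations in the Marker-and-Cell Stokes--Darcy System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block preconditioners for the two-dimensional Marker-and-Cell Stokes--Darcy system replace the dense interface block of a Schur complement by a cheaper matrix. We bound from below the worst-case GMRES iteration count for this Schur complement, in any norm, for every symmetric positive semidefinite replacement whose off-diagonal blocks have rank at most $r$. Let $m=\min\{1/h,(\nu\kappa)^{-1/2}\}\ge2$, where $h$ is the meshsize, $\nu$ the viscosity and $\kappa$ the permeability. Halving the residual takes at least $c\log m/(r+1)$ iterations. After the least favorable relative perturbation of size $\delta$ of the preconditioner on the interface, it takes at least $c_\delta m^{c_\delta/(r+1)}$. Rank of order $\log m$ is necessary for bounded iteration counts, and in a suitable norm it is sufficient. For definite replacements proportional to $1/\kappa$ and sufficiently small $\kappa$, the lower bounds extend to the practical block triangular preconditioners of Greif and He. The main step is to show that the preconditioned eigenvalues cannot be covered by fewer than $c\log m/(r+1)$ intervals $[\mu,2\mu]$, however far apart the intervals are.
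\end{abstract}

\noindent{\bf Keywords.} Stokes--Darcy equations, Marker-and-Cell, Schur complement, quasiseparable matrices, GMRES, lower bounds

\medskip\noindent{\bf AMS.} 65F08, 65F10, 65N06

\section{Introduction}

The Stokes--Darcy equations couple a free flow to a flow in a porous medium. When the Darcy pressure is eliminated, the porous medium acts on the free flow through a nonlocal operator on the interface. This operator dominates the viscous forces when the permeability is small, and a preconditioner then has to account for it.

Greif and He \cite{GH} study block preconditioners for the Marker-and-Cell (MAC) scheme of \cite{SOL}. In their setting the nonlocal operator is a dense block $T$ of a Schur complement $S_1$. They replace $T$ by a scaled identity, or by a matrix built from the trailing block of an incomplete Cholesky factor. Their iteration counts grow as the permeability decreases, and they attribute this to the approximation of $S_1$. Chao and Li \cite{CL} observe a similar effect for another preconditioner. Further MAC preconditioners are studied in \cite{G,SR}. Parameter-robust preconditioners based on fractional interface operators are derived in \cite{BKKM}, and such operators are applied by rational approximation in \cite{BHKMZ}.

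We ask how simple the replacement of $T$ can be if GMRES is to converge in a bounded number of steps. Our measure of simplicity is the largest rank $r$ of an off-diagonal block, known as the quasiseparable order \cite{EG}. It covers both choices in \cite{GH}, banded Cholesky factors with arbitrary entries, and rational functions of the interface Laplacian.

The closest lower bounds that we know are of two kinds. Those of Zolotarev and Newman concern scalar rational approximation of the square root or the absolute value \cite{IDK,N}. They apply when the replacement is a rational function of the Laplacian. Those for substructuring methods \cite{Br} concern the condition numbers of particular preconditioners. In addition, optimal condition numbers for given sparsity patterns are explored in \cite{GR}, and upper bounds on numerical off-diagonal ranks of elliptic Schur complements are given in \cite{CDGS}.

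A condition number, however, does not bound an iteration count from below. Krylov methods can converge quickly in the presence of outliers \cite{GHa}, or when the spectrum consists of a few distant clusters. Such a spectrum has to be excluded for every matrix of order $r$, including those with strongly varying coefficients that do not commute with $T$.

In this work we exclude it. We attach to the eigenvalues weights whose sum is at least $\log m-1$, and prove that no interval $[\mu,2\mu]$ carries more than $C(r+1)$ of the weight. The estimate can be viewed as a matrix counterpart of Newman's argument \cite{N}, in which a rational function can imitate $|\xi|$ only on a set whose logarithmic measure is controlled by its degree. Our proof is different: it compares the rank at a random cut of the interface with the singular values of a stochastic integral. We deduce lower bounds for GMRES, and show that they have the right form when the preconditioner is prescribed up to a fixed relative error.

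Section~\ref{sec:disc} describes the matrices, and Section~\ref{sec:prec} the preconditioners. Section~\ref{sec:spec} contains the spectral analysis, and Section~\ref{sec:gmres} the bounds for GMRES. In Section~\ref{sec:conc} we state what remains open.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter. We write $a\asymp b$ if $cb\le a\le Cb$. An \emph{octave} is an interval $[\mu,2\mu]$ with $\mu>0$.

\section{Governing equations and discretization}\label{sec:disc}

Let $\Omega_s$ and $\Omega_d$ be unit squares above and below a horizontal interface $\Gamma$. The equations are
\[
-\kappa\triangle\phi=f^d\ \text{ in }\Omega_d,\qquad
-\nu\triangle\mathbf u+\nabla p=\mathbf f^s,\quad \nabla\cdot\mathbf u=0\ \text{ in }\Omega_s .
\]
On $\Gamma$ the velocity $\mathbf u=(u,v)$ satisfies $v=-\kappa\phi_y$, $p-\phi=2\nu v_y$ and $\alpha u=\nu(u_y+v_x)$. The constants $\nu,\kappa,\alpha$ are positive, and Dirichlet conditions hold on the outer boundary.

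\subsection{The linear system}

We use the scheme of \cite{GH,SOL} with $h=1/n$, and eliminate ghost values at the outer walls by linear extrapolation. This gives
\[
\mathcal K=\begin{pmatrix}A_d&G^T&0\\G&-A_s&B^T\\0&B&0\end{pmatrix},\qquad
A_s=\begin{pmatrix}A_{11}&A_{12}&0\\0&A_{22}&A_{23}\\0&A_{32}&A_{33}\end{pmatrix}.
\]
The middle block of $A_s$ belongs to the $n$ normal velocities on $\Gamma$. Let $I_\Gamma$ consist of the corresponding columns of the identity, and $I_\circ$ of the remaining columns. The block $A_{11}$ is symmetric positive definite, and
\[
A_{22}=\frac{2\nu}{h^2}I_n,\qquad A_{23}=(-A_{22}\ \ 0),\qquad A_{32}=\tfrac12A_{23}^T,
\]
\[
A_d=\frac{\kappa}{h^2}(I\otimes L+L_d\otimes I),\qquad
A_{33}=\frac{\nu}{h^2}(I\otimes L+L_s\otimes I).
\]
Here $L,L_d,L_s$ are tridiagonal with stencil $(-1,2,-1)$ and dimensions $n,n,n-1$. The first and last diagonal entries are changed to $3,3$ in $L$ and to $3,1$ in $L_d$. The first Schur complement is
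\[
S_1=A_s+GA_d^{-1}G^T=A_s+I_\Gamma TI_\Gamma^T ,
\]
where $h^2T$ is the trailing $n\times n$ block of $A_d^{-1}$.

\subsection{Properties of the matrices}

Define
\[
\Sigma=A_{22}-A_{23}A_{33}^{-1}A_{32},\qquad S=\Sigma+T,\qquad m=\min\{n,(\nu\kappa)^{-1/2}\}.
\]
We assume $m\ge2$ from now on. The matrix $L$ has eigenvalues $4\sin^2(\pi j/2n)$ and eigenvectors $(\sin(\pi j(y-\frac12)/n))_{y=1}^n$, for $1\le j\le n$. The normalizing factor is $\sqrt{2/n}$ for $j<n$ and $\sqrt{1/n}$ for $j=n$. We call the normalized vectors the \emph{sine basis}.

\begin{lemma}\label{lem:symbols}
The matrices $T$ and $\Sigma$ are diagonal in the sine basis, with entries $t_j\asymp n/(\kappa j)$ and $\sigma_j\asymp\nu nj$.
\end{lemma}

\begin{proof}
Let $\sinh(\gamma_j/2)=\sin(\pi j/2n)$, so that $\gamma_j\asymp j/n$. In mode $j$ the vertical recurrences of $A_d$ and $A_{33}$ are solved by $\sinh((y-\frac12)\gamma_j)$ and $\sinh((n-y)\gamma_j)$, respectively. Therefore
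\[
t_j=\frac{\sinh((n-\frac12)\gamma_j)}{2\kappa\cosh(n\gamma_j)\sinh(\gamma_j/2)},\qquad
\sigma_j=\frac{4\nu n^2\cosh((n-\frac12)\gamma_j)\sinh(\gamma_j/2)}{\sinh(n\gamma_j)} .
\]
The estimates follow because $n\gamma_j\ge c$ and $\gamma_j\le2$.
\end{proof}

Thus $m$ is roughly the number of modes in which the Darcy term dominates. For a symmetric positive definite $n\times n$ matrix $Q$, put
\[
\widehat S_1(Q)=A_s+I_\Gamma(Q-\Sigma)I_\Gamma^T .
\]

\begin{lemma}\label{lem:reduce}
In the coordinates $(I_\Gamma^Tw,\ I_\circ^TA_sw)$ of a velocity vector $w$, the matrix $\widehat S_1(Q)^{-1}S_1$ is $\operatorname{diag}(Q^{-1}S,\,I)$.
\end{lemma}

\begin{proof}
These are coordinates because $I_\circ^TA_sI_\circ=\operatorname{diag}(A_{11},A_{33})$ is nonsingular. Eliminating this block gives $I_\Gamma^T\widehat S_1^{-1}I_\Gamma=Q^{-1}$. The matrix $M=\widehat S_1^{-1}S_1=I+\widehat S_1^{-1}I_\Gamma(S-Q)I_\Gamma^T$ therefore satisfies $I_\Gamma^TM=Q^{-1}SI_\Gamma^T$. Also $I_\circ^TA_sM=I_\circ^T\widehat S_1M=I_\circ^TA_s$.
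\end{proof}

In particular, $\widehat S_1(Q)^{-1}S_1$ is self-adjoint for every $Q$ with respect to the norm
\[
\|w\|_*^2=(I_\Gamma^Tw)^TS(I_\Gamma^Tw)+\|I_\circ^TA_sw\|^2 .
\]

\section{Block preconditioners}\label{sec:prec}

The practical block triangular preconditioners of \cite{GH} are
\[
\widehat{\mathcal M}_2=\begin{pmatrix}A_d&0&0\\G&-\widehat S_1&0\\0&0&\widehat S_2\end{pmatrix},\qquad
\widehat{\mathcal M}_3=\begin{pmatrix}A_d&0&0\\G&-\widehat S_1&0\\0&B&\widehat S_2\end{pmatrix}.
\]
Here $\widehat S_1=\widehat S_1(\Sigma+\Tt)$ for an approximation $\Tt$ of $T$. The matrix $\widehat S_2$ is diagonal and tends to $\nu^{-1}I$ as $\kappa\to0$.

\subsection{Approximations of the interface block}

An $n\times n$ matrix has \emph{order at most $r$} if, for every $x$, its submatrix with rows $x+1,\dots,n$ and columns $1,\dots,x$ has rank at most $r$. Let $\mathcal T_r$ be the set of symmetric positive semidefinite matrices of order at most $r$.

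The order is subadditive and is preserved by inversion \cite{EG}. Diagonal matrices have order $0$, and a rational function of $L$ of degree $r$ has order at most $r$. In \cite{GH}, $\Tt=h^{-2}(\widetilde F_{22}\widetilde F_{22}^T)^{-1}$, where $\widetilde F_{22}$ is the trailing block of an incomplete Cholesky factor of $A_d$. Its order is that of $\widetilde F_{22}$, and so is at most the bandwidth of $\widetilde F_{22}$.

\begin{remark}\label{rem:ic}\rm
A fixed drop tolerance gives bounded order. Let $F$ be the Cholesky factor of $\bar A=(h^2/\kappa)A_d$. Let $\widetilde F$ be an incomplete factor, without diagonal modification, whose nonzero off-diagonal entries have modulus at least $\eta\in(0,1]$. Off-diagonal entries of both factors are nonpositive, and induction on the columns gives $\widetilde F_{jj}\ge F_{jj}$ and $|\widetilde F_{ij}|\le|F_{ij}|$ for $i>j$.

Number the cells next to $\Gamma$ by $1,\dots,n$, and let $D\ge2$ and $j+D\le i\le n-D$. Put $w=(1-\log(1+d)/\log D)_+$, where $d$ is the distance from cell $i$ in grid units. Then $w\ge0$, $w_i=1$ and $w_j=0$, so
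\[
|F_{ij}|^2\le(F^Tw)_j^2\le w^T\bar Aw\le C/\log D .
\]
Once $C/\log D<\eta^2$, the block $\widetilde F_{22}$ has bandwidth below $D$ outside its last $D$ rows. Its order is thus at most $\exp(C/\eta^2)$, whatever $n$ is.
\end{remark}

We also allow the preconditioner to be realized inexactly on the interface. For $0<\delta\le\frac12$, let
\[
\mathcal N_\delta(\Tt)=\{Q=Q^T:\ (1-\delta)(\Sigma+\Tt)\preceq Q\preceq(1+\delta)(\Sigma+\Tt)\}.
\]
The exact realization $Q=\Sigma+\Tt$ belongs to this set.

\subsection{A rational approximation}

For comparison with our lower bounds we record what geometrically spaced poles achieve. The device is classical; compare \cite{IDK,N}.

\begin{lemma}\label{lem:rational}
For every $r\ge0$ there is $\Tt\in\mathcal T_r$ such that the eigenvalues of $Q^{-1}S$ lie in $[c,Cm^{1/(2r+1)}]$ for all $Q\in\mathcal N_{1/2}(\Tt)$.
\end{lemma}

\begin{proof}
Let $q=m^{2/(2r+1)}$. If $q<2$, decrease $r$ until $2\le q<8$. We may therefore assume $q\ge2$. With $a_i=q^{i+1/2}$, take
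\[
\Tt=\frac n\kappa\Big(\frac1mI+\sum_{i=0}^{r-1}a_i(a_i^2I+n^2L)^{-1}\Big).
\]
Its eigenvalues satisfy $\tilde t_j/t_j\asymp j/m+\sum_ia_ij/(a_i^2+j^2)$, and the sum over $i$ is at most $C$. Each $j\le m$ is within a factor $\sqrt q$ of one of $a_0,\dots,a_{r-1},m$, so $c/\sqrt q\le\tilde t_j/t_j\le C$ for these $j$. For $j>m$ we have $\sigma_j/t_j\asymp(j/m)^2$, and hence $\sigma_j+\tilde t_j\asymp\sigma_j+t_j$.
\end{proof}

\section{Spectral analysis}\label{sec:spec}

By the \emph{Darcy limit} we mean the case in which $\Sigma$ is replaced by zero, $m=n$, and $\Tt$ is positive definite.

\begin{theorem}\label{thm:spread}
Let $\Tt\in\mathcal T_r$ and $Q\in\mathcal N_{1/2}(\Tt)$. If all but $d$ eigenvalues of $Q^{-1}S$ lie in a union of $J\ge1$ octaves, then
\[
(r+1)J\ge c\log\frac m{d+1}.
\]
The same holds in the Darcy limit.
\end{theorem}

By Lemma~\ref{lem:rational}, the least number of octaves that can contain the whole spectrum is therefore $\asymp1+\log m/(r+1)$.

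The proof starts from the familiar fact that truncating a function at a point is unbounded on $H^{\pm1/2}$. For a form of order $r$, in contrast, truncation is a contraction on a subspace of codimension at most $r$. We isolate the unbounded part of the truncation and show that it survives compression to any subspace of large weight.

Let $\cnt(M,s)$ be the number of singular values of $M$ that exceed $s$. We use the standard inequalities
\[
\cnt(M+M',s+s')\le\cnt(M,s)+\cnt(M',s'),\qquad \cnt(M,s)\le\|M\|_F^2/s^2 .
\]

\subsection{Cutting the interface}

Let $E_x$ be the orthogonal projector onto the first $x$ gridpoints, $0\le x\le n$, written in the sine basis. Put $N=\operatorname{diag}(1,\dots,n)$ and $\widehat E_x=N^{1/2}E_xN^{-1/2}$, and define
\[
Y(\vartheta)_{ij}=\frac{\cos i\vartheta\,\sin j\vartheta}{\sqrt{ij}}\ \text{ if }i\ge2j,\qquad Y(\vartheta)_{ij}=0\ \text{ otherwise}.
\]

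\begin{lemma}\label{lem:cut}
Let $|\vartheta|\le\pi$, and let $x$ be an integer nearest to $n|\vartheta|/\pi$. For one choice of sign,
\[
\widehat E_x=\pm\tfrac2\pi Y(\vartheta)+K_1+K_2,\qquad \operatorname{rank}K_1\le1,\quad\|K_2\|\le C .
\]
\end{lemma}

\begin{proof}
Since $Y$ is odd, we may take $\vartheta\ge0$. By Hilbert's inequality, a matrix with entries $O(1/(i+j))$ has bounded norm. Let $\vartheta_x=\pi x/n$ and $\omega(l)=(2n\sin(\pi l/2n))^{-1}$. Summing cosines gives, for $i\ne j$,
\[
(E_x)_{ij}=\omega(i-j)\sin(i-j)\vartheta_x-\omega(i+j)\sin(i+j)\vartheta_x ,
\]
with an additional factor $1/\sqrt2$ if $i$ or $j$ equals $n$. Hence $|(E_x)_{ij}|\le1/|i-j|$, and $(\widehat E_x-E_x)_{ij}=O(1/(i+j))$ for $i<2j$.

For $i\ge2j$ we have $\omega(i\pm j)=\omega(i)+O(j/i^2)$ and $2i\omega(i)=2/\pi+O(i/n)$. Since $|\vartheta-\vartheta_x|\le\pi/n$, we obtain
\[
(\widehat E_x-E_x)_{ij}=-\tfrac2\pi Y(\vartheta)_{ij}+\frac{\beta_i\sin j\vartheta}{\sqrt{ij}}+O\Big(\frac1{i+j}\Big),\qquad \beta_i=O(i/n),
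\]
with $\beta_i$ independent of $j$. Extend the middle term to all $i,j$. The resulting matrix has rank at most one, and the added entries, which have $j>i/2$, are $O(1/n)$.
\end{proof}

\subsection{Singular values at a random cut}

For a real matrix $R$ with columns $R_1,\dots,R_n$, define the \emph{weight}
\[
W(R)=\sum_{j=1}^n\frac{\|R_j\|^2}{j}.
\]

\begin{lemma}\label{lem:random}
Let $\vartheta$ be uniformly distributed on $[-\pi,\pi]$. For every $s>0$ and every real matrix $R$ with $n$ columns and $\|R\|\le1$,
\[
\E\,\cnt(RY(\vartheta)R^T,s)\ge c_sW(R)-3 .
\]
\end{lemma}

The matrix $Y$ represents a paraproduct, and modelling paraproducts by stochastic integrals is an established technique \cite{BB}. It is useful here because different cuts may see the weight at different frequencies, and stopping times adapt to this. From \cite{RY} we use It\^o's formula and isometry, optional stopping, and Doob's $L^2$ inequality.

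\begin{proof}
Write $W=W(R)$, $\mathbf e(z)=(z^j/\sqrt j)_{j=1}^n$ and $\Phi=R\mathbf e$. Let $Z_t$ be planar Brownian motion started at $0$ and stopped at the time $\tau$ when it reaches the unit circle. We take $e^{\imath\vartheta}=Z_\tau$. The processes $X=\re\Phi(Z)$ and $\widetilde X=\im\Phi(Z)$ are bounded continuous martingales. Their quadratic variations, summed over components, are both
\[
\langle X\rangle_t=\int_0^{t\wedge\tau}\|\Phi'(Z_u)\|^2\,du,\qquad\text{and}\qquad \E\langle X\rangle_\tau=\E\|X_\tau\|^2=W/2 .
\]

\noindent(i) \underline{A stochastic integral.} We claim that
\begin{equation}\label{eq:stoch}
RY(\vartheta)R^T=\int_0^\tau dX\,\widetilde X^T+H_1,\qquad \E\|H_1\|_F^2\le CW .
\end{equation}
Let $\Psi_{ij}(z)=(z^{i+j}-z^{i-j})/(2\imath\sqrt{ij})$ for $i\ge2j$, and $\Psi_{ij}=0$ otherwise. Then $\Psi(0)=0$ and $Y(\vartheta)=\re\Psi(Z_\tau)$. Thus $H_1=\re\int R\mathcal E(Z)R^T\,dZ$, where $\mathcal E=\Psi'-\mathbf e'(\im\mathbf e)^T$. The Green function of the disk gives
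\[
\E\|H_1\|_F^2\le\frac1\pi\int_{|z|<1}\|R\mathcal E(z)\|_F^2\log\frac1{|z|}\,dA .
\]
For $z=\rho e^{\imath\varphi}$ we have $2\imath\sqrt{ij}\,\mathcal E_{ij}=f_{ij}e^{\imath(i+j-1)\varphi}+g_{ij}e^{\imath(i-j-1)\varphi}$, with
\[
(f_{ij},g_{ij})=\begin{cases}
(j\rho^{i+j-1},\ i\rho^{i+j-1}-(i-j)\rho^{i-j-1}),&i\ge2j,\\
(-i\rho^{i+j-1},\ i\rho^{i+j-1}),&i<2j.
\end{cases}
\]
In the first case both moduli are at most $j(1+2i\log\frac1\rho)\rho^{i/2-1}$. In either case,
\[
\int_0^1(f_{ij}^2+g_{ij}^2)\,\rho\log\frac1\rho\,d\rho\le C\min\{i/j,\,j/i\}^2 .
\]
Parseval's identity in $\varphi$, applied to the two parts of each column of $R\mathcal E$, now yields
\[
\E\|H_1\|_F^2\le C\sum_i\|R_i\|^2\sum_j\frac{\min\{i/j,\,j/i\}^2}{ij}\le CW .
\]

\noindent(ii) \underline{Windows.} Fix a positive integer $a$. Let $\tau_l$ be the first time at which $\langle X\rangle$ reaches $la^2$, or $\tau$ if there is no such time. Let $u_l$ and $\tilde u_l$ be the increments of $X$ and $\widetilde X$ over the window $[\tau_{l-1},\tau_l]$. Then $\sum_l\E\|u_l\|^2=\sum_l\E\|\tilde u_l\|^2=W/2$. By It\^o's isometry and Doob's inequality,
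\begin{equation}\label{eq:riemann}
\int_0^\tau dX\,\widetilde X^T=\sum_{l>l'}u_l\tilde u_{l'}^T+H_2,\qquad
\E\|H_2\|_F^2\le4a^2\sum_l\E\|\tilde u_l\|^2=2a^2W .
\end{equation}
There are $\ell=\lfloor\langle X\rangle_\tau/a^2\rfloor$ complete windows, and at most one further window is nontrivial. Put $U=(u_1,\dots,u_\ell)$ and $\widetilde U=(\tilde u_1,\dots,\tilde u_\ell)$. Up to a matrix of rank at most one, the double sum in \eqref{eq:riemann} equals $U\Delta\widetilde U^T$, where $\Delta$ is the strictly lower triangular $\ell\times\ell$ matrix of ones.

\smallskip\noindent(iii) \underline{Near orthogonality.} Let $\sigma\le\sigma'\le\tau$ be stopping times, and let $w$ be a bounded real vector that is determined at time $\sigma$. Then
\begin{equation}\label{eq:bessel}
\E\big(w^T(X_{\sigma'}-X_\sigma)\big)^2\le\E\big(w^T(X_\tau-X_\sigma)\big)^2\le\E\|w\|^2 .
\end{equation}
To see the second inequality, condition on the path up to time $\sigma$. Compose $w^T\Phi$ with an automorphism of the disk that sends $0$ to $Z_\sigma$, and let $c_k$ be the Taylor coefficients of the result. The Dirichlet integral is conformally invariant, so
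\[
\sum_{k\ge1}|c_k|^2\le\sum_{k\ge1}k|c_k|^2=\|R^Tw\|^2\le\|w\|^2 .
\]
The sum on the left is the conditional mean of $|w^T(\Phi(Z_\tau)-\Phi(Z_\sigma))|^2$, which proves \eqref{eq:bessel}.

Martingale increments are orthogonal, so \eqref{eq:bessel} gives
\[
\sum_{l>l'}\E(u_{l'}^Tu_l)^2=\sum_{l'}\E\big(u_{l'}^T(X_\tau-X_{\tau_{l'}})\big)^2\le W .
\]
For a complete window, It\^o's formula gives $\|u_l\|^2-a^2=2\xi_l$, where we define, for every $l$,
\[
\xi_l=\int_{\tau_{l-1}}^{\tau_l}(X-X_{\tau_{l-1}})^TdX .
\]
Divide each window into $a$ pieces, possibly trivial, at the times when $\langle X\rangle$ reaches multiples of $a$. A piece $[\sigma,\sigma']$ contributes
\[
(X_\sigma-X_{\tau_{l-1}})^T(X_{\sigma'}-X_\sigma)+\int_\sigma^{\sigma'}(X-X_\sigma)^TdX
\]
to $\xi_l$. The first term has mean square at most $\E\|u_l\|^2$, by \eqref{eq:bessel}. The second has mean square at most $4a\,\E\|X_{\sigma'}-X_\sigma\|^2$. Contributions of different pieces are orthogonal, so $\E\xi_l^2\le Ca\,\E\|u_l\|^2$. Altogether,
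\[
\E\|U^TU-a^2I\|_F^2\le CaW .
\]
The same argument applies to $\widetilde U$. If $D$ is the total number of eigenvalues of $U^TU$ and $\widetilde U^T\widetilde U$ below $a^2/2$, it follows that $\E D\le CW/a^3$.

\smallskip\noindent(iv) \underline{Counting.} The nonzero singular values of $\Delta$ are
\[
\Big(2\sin\frac{(2i-1)\pi}{2(2\ell-1)}\Big)^{-1}\ge\frac{\ell}{\pi i},\qquad 1\le i\le\ell-1 .
\]
Hence $\cnt(\Delta,b)\ge\ell/(\pi b)-1$ for $b\ge1$. The nonzero singular values of $U\Delta\widetilde U^T$ are those of $(U^TU)^{1/2}\Delta(\widetilde U^T\widetilde U)^{1/2}$. Raising the $D$ small eigenvalues to $a^2/2$ changes this product by a matrix of rank at most $D$. Therefore
\[
\cnt(U\Delta\widetilde U^T,\,a^2b/2)\ge\frac{\ell}{\pi b}-1-D .
\]
Now use \eqref{eq:stoch}, \eqref{eq:riemann} and $\E\ell\ge W/(2a^2)-1$:
\begin{align*}
\E\,\cnt(RY(\vartheta)R^T,\,a^2b/4)
&\ge\frac{\E\ell}{\pi b}-2-\E D-\frac{16\,\E\|H_1+H_2\|_F^2}{a^4b^2}\\
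&\ge\frac W{a^2}\Big(\frac1{2\pi b}-\frac Ca-\frac C{b^2}\Big)-3 .
\end{align*}
Choose first $b$ and then $a$ so large that the bracket is positive and $a^2b/4\ge s$.
\end{proof}

\subsection{The weight of an octave}

We now consider a model pencil in the sine basis,
\begin{equation}\label{eq:model}
S_0=N^{-1}+\epsilon N,\qquad Q_0=P+\epsilon N .
\end{equation}
Here $\epsilon\ge0$, the matrix $P$ represents an element of $\mathcal T_r$, and $Q_0$ is positive definite.

\begin{lemma}\label{lem:octave}
Suppose that $V^TS_0V=I$ and $S_0V=Q_0V\Lambda$, where $\Lambda$ is diagonal with entries in $[\mu,2\mu]$. Then $R=V^TN^{-1/2}$ satisfies $W(R)\le C(r+1)$.
\end{lemma}

\begin{proof}
We have $\|R\|\le1$ and $V^TQ_0V=\Lambda^{-1}$. Put $j_0=(\epsilon\max\{1,\mu\})^{-1/2}\in(0,\infty]$. Since $\epsilon N\preceq S_0$ and $\epsilon N\preceq Q_0$, the matrix
\[
\Theta=j_0^{-1}N^{1/2}V=j_0^{-1}NR^T
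\]
is also a contraction. Thus $\|R_j\|\le j_0/j$, and we may assume $j_0\ge1$. Let $\Pi$ be the orthogonal projector onto the span of the columns $R_j$ with $j\le j_0$. Then
\[
W(R)\le W(\Pi R)+\sum_{j>j_0}j_0^2/j^3\le W(\Pi R)+2 .
\]

\noindent(i) \underline{The Stokes term.} We claim that
\begin{equation}\label{eq:stokes}
Y(\vartheta)\Theta\Pi=K_3+H_3,\qquad\operatorname{rank}K_3\le1,\quad\E\|H_3\|_F^2\le C .
\end{equation}
This is trivial if $\epsilon=0$. Otherwise, the rows $\theta_j$ of $\Theta\Pi$ satisfy $\|\theta_j\|\le j/j_0$ and $\sum_j\|\theta_j\|^2\le\operatorname{rank}\Pi\le j_0$. Row $i$ of $Y(\vartheta)\Theta\Pi$ is
\[
\frac{\cos i\vartheta}{\sqrt i}\sum_{j\le i/2}\frac{\sin j\vartheta}{\sqrt j}\,\theta_j .
\]
Let row $i$ of $K_3$ be zero for $i\le j_0$. For $i>j_0$, let it be this expression with the sum extended over all $j$. By orthogonality of the sines,
\[
\E\|H_3\|_F^2\le\sum_{i\le j_0}\frac1i\sum_{j\le i}\frac j{j_0^2}+\sum_{i>j_0}\frac{2j_0}{i^2}\le C .
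\]

\noindent(ii) \underline{The cut.} Let $x$ correspond to $\vartheta$ as in Lemma~\ref{lem:cut}. Consider vectors $w$ in the range of $\Pi$. By Lemma~\ref{lem:cut} and \eqref{eq:stokes}, at most $2+\|H_3\|_F^2$ linear conditions on $w$ ensure that $\|\widehat E_x\Theta w\|\le C\|w\|$. This says that
\begin{equation}\label{eq:Nbound}
\epsilon\|E_xVw\|_N^2\le C\min\{1,1/\mu\}\|w\|^2 .
\end{equation}
At most $r$ further conditions give $(I-E_x)PE_xVw=0$. As $P$ is positive semidefinite, they imply $\|E_xVw\|_P^2\le\|Vw\|_P^2\le\|w\|^2/\mu$. Together with \eqref{eq:Nbound}, we get $\|E_xVw\|_{Q_0}^2\le C\|w\|^2/\mu$.

For any $y$, the eigenvalue equation gives
\[
y^TV^TN^{-1}E_xVw=(V\Lambda y)^TQ_0E_xVw-\epsilon(Vy)^TNE_xVw .
\]
We have $\|V\Lambda y\|_{Q_0}^2\le2\mu\|y\|^2$ and $\epsilon\|Vy\|_N^2\le\|y\|^2$. By the Cauchy--Schwarz inequality, the right-hand side is at most $C\|y\|\|w\|$ in modulus. Since $V^TN^{-1}E_xV=R\widehat E_x^TR^T$, we have shown that
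\[
\cnt(\Pi R\widehat E_xR^T\Pi,\,C)\le r+2+\|H_3\|_F^2 .
\]
By Lemma~\ref{lem:cut}, there is an absolute constant $s$ with $\E\,\cnt(\Pi RY(\vartheta)R^T\Pi,s)\le r+C$. Lemma~\ref{lem:random}, applied to $\Pi R$, gives $W(\Pi R)\le C(r+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
In \eqref{eq:model} take $P=(\kappa/n)\Tt$ and $\epsilon=\nu\kappa$, or $\epsilon=0$ in the Darcy limit. By Lemma~\ref{lem:symbols} and the Courant--Fischer theorem, the ordered eigenvalues of $Q^{-1}S$ and $Q_0^{-1}S_0$ agree within absolute factors. We can therefore divide an $S_0$-orthonormal eigenbasis into at most $CJ$ groups to which Lemma~\ref{lem:octave} applies, and one group of at most $d$ vectors.

Weights add over the groups. For the last group, $\|R_j\|\le1$ and $\sum_j\|R_j\|^2\le d$, so its weight is at most $1+\log(d+1)$. For the full basis $VV^T=S_0^{-1}$, and the total weight is
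\[
\sum_{j=1}^n\frac1{j(1+\epsilon j^2)}\ge\sum_{j\le m}\Big(\frac1j-\epsilon j\Big)\ge\log m-1 .
\]
Hence $\log(m/(d+1))\le C(r+1)J+2$, and the theorem follows because $J\ge1$.
\end{proof}

\section{GMRES performance}\label{sec:gmres}

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. Given a real matrix $M$ and a norm, let $\iter(M)$ be the least $k$ such that
\[
\min_{p\in\mathcal P_k}\|p(M)w\|\le\tfrac12\|w\|\qquad\text{for all real }w .
\]
For an inner product norm, this is the worst-case number of GMRES steps needed to halve the residual. Our lower bounds hold in every norm. They therefore cover left and right preconditioning, any scaling of the unknowns, and restarted GMRES.

\subsection{From eigenvalues to residuals}

For a finite nonempty set $\mathcal Z\subset(0,\infty)$, let $k(\mathcal Z)$ be the least $k\ge1$ with the following property. For every integer $j\ge1$ and all weights $\pi_\lambda\ge0$ with $\sum_{\lambda\in\mathcal Z}\pi_\lambda\le1$, some $p\in\mathcal P_{kj}$ satisfies
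\begin{equation}\label{eq:weights}
\pi_\lambda|p(\lambda)|\le2^{-j}\qquad\text{for all }\lambda\in\mathcal Z .
\end{equation}

We use Ball's plank theorem \cite{Ba}. It states that if $f_i$ are finitely many functionals of norm one on a finite-dimensional real normed space, and $\pi_i\ge0$ have sum at most one, then some $w$ with $\|w\|\le1$ satisfies $|f_i(w)|\ge\pi_i$ for all $i$.

\begin{lemma}\label{lem:plank}
\begin{enumerate}
\item[(i)] If $\mathcal Z$ consists of eigenvalues of $M$, then $\iter(M)\ge k(\mathcal Z)$ in every norm.
\item[(ii)] If each point of $\mathcal Z$ is a limit of eigenvalues of $M_\kappa$ as $\kappa\to0$, then for all sufficiently small $\kappa$ we have $\iter(M_\kappa)\ge k(\mathcal Z)$ in every norm.
\item[(iii)] The set $\mathcal Z$ can be covered by $7k(\mathcal Z)$ octaves.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We allow the eigenvalues to be complex. Scale a left eigenvector $f_\lambda$ so that the maximum of $|f_\lambda^Tw|$ over the real unit ball is one, and is attained with $f_\lambda^Tw=1$. Ball's theorem, applied to the real parts, gives $w$ in the unit ball with $|f_\lambda^Tw|\ge\pi_\lambda$ for all $\lambda$. Then $\|p(M)w\|\ge\pi_\lambda|p(\lambda)|$ for every real polynomial $p$. Halving the residual $j$ times gives \eqref{eq:weights} with $k=\iter(M)$.

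(ii) Suppose that $\iter(M_\kappa)\le k$ along a sequence $\kappa\to0$, in some norms. Fix $j$ and the weights. If at most $kj$ weights are positive, take a polynomial that vanishes at the corresponding points. Otherwise, the polynomials obtained as in (i) are bounded at more than $kj$ points with distinct limits. A subsequence then converges to a polynomial that satisfies \eqref{eq:weights}. Thus $k\ge k(\mathcal Z)$.

(iii) Let $k=k(\mathcal Z)$, and suppose that $\mathcal Z$ contains $\lambda_0,\dots,\lambda_k$ with $\lambda_{i+1}\ge128\lambda_i$. The Lagrange basis polynomials $\ell_i$ for these nodes satisfy
\[
|\ell_i(0)|\le128^{-i}\prod_{l\ge1}(1-128^{-l})^{-2}\le1.02\cdot128^{-i}.
\]
Apply \eqref{eq:weights} with $j=1$ and $\pi_i=0.9\cdot10^{-i}$. Then
\[
1=\sum_i\ell_i(0)p(\lambda_i)\le\tfrac12\sum_i|\ell_i(0)|/\pi_i<1,
\]
a contradiction. A greedy choice therefore covers $\mathcal Z$ by at most $k$ intervals $[\lambda,128\lambda)$.
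\end{proof}

\subsection{The Schur complement system}

\begin{theorem}\label{thm:gmres}
Let $m\ge2$, $r\ge0$ and $0<\delta\le\frac12$, and write $M(Q)=\widehat S_1(Q)^{-1}S_1$.
\begin{enumerate}
\item[(i)] For every $\Tt\in\mathcal T_r$ and every $Q\in\mathcal N_\delta(\Tt)$, in particular for $Q=\Sigma+\Tt$,
\[
\iter(M(Q))\ge\frac{c\log m}{r+1}\qquad\text{in every norm}.
\]
\item[(ii)] For every $\Tt\in\mathcal T_r$ there is $Q\in\mathcal N_\delta(\Tt)$ such that
\[
\iter(M(Q))\ge c_\delta\,m^{c_\delta/(r+1)}\qquad\text{in every norm}.
\]
\item[(iii)] There is $\Tt\in\mathcal T_r$ such that, in the norm $\|\cdot\|_*$,
\begin{align*}
\iter(M(Q))&\le C_\delta\Big(1+\frac{\log m}{r+1}\Big)&&\text{for some }Q\in\mathcal N_\delta(\Tt),\\
\iter(M(Q))&\le Cm^{1/(4r+2)}&&\text{for all }Q\in\mathcal N_\delta(\Tt).
\end{align*}
\end{enumerate}
\end{theorem}

Parts (i) and (iii) show that, with exact realization, order $r\asymp\log m$ is the threshold for an iteration count that is bounded independently of $h,\nu,\kappa$ and $\alpha$.

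\begin{proof}
Let $\mathcal Z(Q)$ be the spectrum of $Q^{-1}S$. By Lemmas~\ref{lem:reduce} and~\ref{lem:plank}(i), it suffices to prove the lower bounds for $k(\mathcal Z(Q))$.

(i) Combine Lemma~\ref{lem:plank}(iii) with Theorem~\ref{thm:spread} for $d=0$.

(ii) Let $k$ be the maximum of $k(\mathcal Z(Q))$ over $Q\in\mathcal N_\delta(\Tt)$, and put $K=4k^2$. Diagonalize $S$ and $\Sigma+\Tt$ simultaneously by congruence. Taking $Q\in\mathcal N_\delta(\Tt)$ diagonal in this basis, we can multiply the eigenvalues of $(\Sigma+\Tt)^{-1}S$ independently by arbitrary factors in $[1,1+\delta]$.

Let $\theta=\sqrt{1+\delta}$, and divide $(0,\infty)$ into cells $[\theta^i,\theta^{i+1})$. Call a cell \emph{heavy} if it contains more than $K$ of these eigenvalues, counted with multiplicity. By Lemma~\ref{lem:plank}(iii), at most $C_\delta k$ cells are occupied. The number $d$ of eigenvalues outside heavy cells is thus at most $C_\delta k^3$. If no cell is heavy, then $m\le n\le C_\delta k^3$ and we are done.

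Otherwise, let $\mathcal I$ be the union of the intervals $[\theta^{i+1},\theta^{i+2}]$ over all heavy cells $[\theta^i,\theta^{i+1})$. Any $K+1$ points of $\mathcal I$ belong to $\mathcal Z(Q)$ for some $Q\in\mathcal N_\delta(\Tt)$. By \eqref{eq:weights} with equal weights and $j=4k$, some element of $\mathcal P_K$ has modulus at most $(K+1)2^{-4k}<\frac12$ at these points. The minimax error of a $K$-dimensional approximation problem on a compact set is attained on a subset of at most $K+1$ points. Hence a single $p\in\mathcal P_K$ satisfies $|2p|\le1$ on $\mathcal I$.

Select greedily from the left, among the intervals that form $\mathcal I$, intervals $[x_i,\theta x_i]$ with $x_{i+1}\ge4x_i$, for $1\le i\le J$. The heavy cells are covered by $3J$ octaves, so Theorem~\ref{thm:spread} gives
\[
J\ge\frac c{r+1}\log\frac m{d+1}.
\]
Let $\psi(x)=\max_{|z|\le x}\log|2p(z)|$, so that $\psi\ge\log2$. In the disk $|z|<4x_i$ slit along $[x_i,\theta x_i]$, the harmonic measure of the slit is at least some $\omega_\delta>0$ throughout $|z|<x_i$. The two-constants theorem \cite{Ra} gives
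\[
\psi(x_i)\le(1-\omega_\delta)\,\psi(4x_i).
\]
The Bernstein--Walsh inequality \cite{Ra} for the last interval gives $\psi(4x_J)\le C_\delta K$. Since $\psi$ is nondecreasing, $\log2\le C_\delta K(1-\omega_\delta)^J$. Inserting the bounds for $J$ and $d$, and taking $c_\delta\le1$, we obtain $m^{c_\delta/(r+1)}\le C_\delta k^5$.

(iii) Take $\Tt$ from Lemma~\ref{lem:rational}. For the first bound, choose $Q$ so that each eigenvalue is rounded up to a power of $1+\delta$. Then $M(Q)$ is diagonalizable with at most $C_\delta(1+\log m/(r+1))$ distinct eigenvalues. The second bound is the Chebyshev estimate for a self-adjoint matrix with spectrum in $[c,Cm^{1/(2r+1)}]$.
\end{proof}

\subsection{The double saddle-point system}

\begin{theorem}\label{thm:full}
Fix $n\ge2$, $\nu$ and $\alpha$. Let $\Tt=\kappa^{-1}T_0$, where $T_0\in\mathcal T_r$ is positive definite and independent of $\kappa$. Suppose that $\widehat S_2^{-1}$ has a finite limit as $\kappa\to0$, as it does in \cite{GH}. Then, for $i=2,3$ and all sufficiently small $\kappa$,
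\[
\iter(\widehat{\mathcal M}_i^{-1}\mathcal K)\ge\frac{c\log n}{r+1}\qquad\text{in every norm}.
\]
For each $0<\delta\le\frac12$ there is a symmetric $T_0'$ with $(1-\delta)T_0\preceq T_0'\preceq(1+\delta)T_0$ such that, with $T_0'$ in place of $T_0$, the same statement holds with the bound $c_\delta n^{c_\delta/(r+1)}$.
\end{theorem}

\begin{proof}
Let $\chi=0$ for $i=2$ and $\chi=1$ for $i=3$. The matrix $\widehat{\mathcal M}_i^{-1}\mathcal K$ is block upper triangular, with diagonal blocks $I$ and
\[
\mathcal A_\kappa=\begin{pmatrix}
\widehat S_1^{-1}S_1&-\widehat S_1^{-1}B^T\\
\widehat S_2^{-1}B(I-\chi\widehat S_1^{-1}S_1)&\chi\widehat S_2^{-1}B\widehat S_1^{-1}B^T
\end{pmatrix}.
\]
Neither $\kappa T$ nor the coordinates of Lemma~\ref{lem:reduce} depend on $\kappa$. As $\kappa\to0$, the matrix $\widehat S_1^{-1}S_1$ tends to $\operatorname{diag}(T_0^{-1}\kappa T,I)$ in these coordinates. Also $\widehat S_1^{-1}\to I_\circ(I_\circ^TA_sI_\circ)^{-1}I_\circ^T$. Hence $\mathcal A_\kappa$ has a limit $\mathcal A_0$, and
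\[
(I_\Gamma^T\ \ 0)\,\mathcal A_0=T_0^{-1}(\kappa T)\,(I_\Gamma^T\ \ 0).
\]
Every eigenvalue of $T_0^{-1}(\kappa T)$ is therefore a limit of eigenvalues of $\widehat{\mathcal M}_i^{-1}\mathcal K$. The same holds with $T_0'$. The bounds on $k(\mathcal Z(Q))$ in the proof of Theorem~\ref{thm:gmres}(i)--(ii) remain valid in the Darcy limit, because Theorem~\ref{thm:spread} does. Lemma~\ref{lem:plank}(ii) completes the proof.
\end{proof}

Theorem~\ref{thm:full} applies to the scaled identity of \cite{GH}. By Remark~\ref{rem:ic}, it also applies with bounded $r$ to the incomplete Cholesky approximation with any fixed drop tolerance for the scaled matrix $(h^2/\kappa)A_d$. Neither has a worst-case iteration count that is bounded uniformly in $h$ and $\kappa$. The same is true if the entries of the scaled factor are replaced by any other values independent of $\kappa$ on the same pattern, provided the factor stays nonsingular.

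\section{Concluding remarks}\label{sec:conc}

For symmetric positive semidefinite approximations of the interface block in $S_1$, we have shown the following. (i) A bounded GMRES iteration count requires off-diagonal rank of order $\log m$, and in the norm $\|\cdot\|_*$ that rank suffices. (ii) Variable coefficients, outliers and distant clusters cannot lower this threshold by more than a constant factor relative to rational approximation. (iii) If the preconditioner is prescribed up to a fixed relative error on the interface, the attainable count is of order $1+\log m/(r+1)$ in the most favorable case and $m^{\Theta(1/(r+1))}$ in the least favorable case.

One gap remains. For fixed $r$ and exact realization, our bounds leave the range between $\log m$ and $m^{1/(4r+2)}$. We expect a power of $m$ to be correct there too, but have not proved it.

The constants have not been optimized, so the bounds describe growth rates and do not predict the counts on the grids of \cite{GH}. The rank $r$ measures the information carried across a cut, not arithmetic cost. Fast transform and multilevel approximations, which attain large rank cheaply, are not ruled out, and neither are methods that change the preconditioner from step to step.

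\end{document}
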